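# Adaptive ramp metering under time-varying demand: tight queue bounds with and without an exit detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramp metering protects a freeway from capacity drop by holding vehicles at the on-ramps, usually without knowing the capacity. Li and Savla showed that an output-feedback adaptive controller keeps the queues bounded for every feasible constant demand, given the jam density and bounds on the other unknowns. We extend this guarantee to time-varying demand in the same cell transmission model, which has metered inflows, unbounded on-ramps and noise-free measurements. Let the demand have spare capacity $\epsilon\ge0$ and burstiness $\sigma\ge1$. Our first controller knows no model parameter and measures only the ramp queues. Apart from the initial backlog, its queues at time $T$ are of order at most $\min\{\sigma/\epsilon,\ \sigma+\sqrt{\sigma T}\}$, and they remain bounded for every feasible constant demand. Our second controller is given bounds on the parameters and also counts the vehicles leaving the last cell. It reduces the order to $\sigma+\log\log\min\{T,1/\epsilon\}$. Both orders are worst-case optimal among deterministic causal controllers with the respective measurements, when the last cell has a capacity drop and can be saturated by its own ramp. On such freeways, no controller of this kind that is uncertain about the capacity stabilizes every demand that an informed controller stabilizes.

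*Key words:* Output-feedback control; Adaptive control; Freeway traffic control; Time-varying demand; Fundamental limits.

## 1 Introduction

A ramp meter has to balance two losses. If it admits too little, capacity is wasted. If it admits too much, traffic breaks down and the discharge rate falls. The threshold between the two is difficult to know, because it has no effect on the dynamics while traffic flows freely.

Li and Savla [1] studied this problem for the Cell Transmission Model (CTM) with unknown parameters and partial measurements. Their main theorem states that a set-membership model predictive controller, followed by a local controller, keeps the queues bounded for every feasible *constant* demand. It requires the jam density, bounds on the remaining unknowns, and a sufficiently long prediction horizon. They examine periodic demand in simulation and leave the analysis of time-varying demand open.

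Constant demand is special because a feasible constant demand is itself a safe metering rate. A feasible time-varying demand may exceed the capacity during bursts. The controller must then store the bursts and decide how fast to release them.

Our main contribution is to determine how long the queues must be in this setting. We describe the demand by its spare capacity $\epsilon$ and its burstiness $\sigma$. Every demand that can be stabilized at all has finite burstiness for $\epsilon=0$. The table gives the optimal worst-case order of the queues up to time $T$, for an initially empty freeway, $\sigma$ above a constant, and $T\ge\sigma$.

| Measurements | Optimal order | Attained with | Not improved by |
|---|---|---|---|
| Ramp queues | $\min\{\sigma/\epsilon,\sqrt{\sigma T}\}$ | no prior knowledge | measuring everything upstream of the last cell |
| Ramp queues and exit count | $\sigma+\log\log\min\{T,1/\epsilon\}$ | bounds on the parameters | measuring all states, flows and demand |

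The upper bounds hold for any number of cells and do not use knowledge of $\epsilon$, $\sigma$ or $T$. The lower bounds concern deterministic causal controllers, on freeways whose last cell has a capacity drop and can be saturated by its own ramp. The first controller also gives the bounded-queue conclusion of [1] for constant demand, including demand exactly at capacity, without its prior information or online optimization.

Section 2 reviews related work and Section 3 formulates the problem. The controllers are constructed in Section 4, and their guarantees and the lower bounds are stated in Section 5. Section 6 concludes. The study is analytical, and all proofs are in the Appendix.

We write $[n_1:n_2]=\{n_1,\dots,n_2\}$, $[n]=[1:n]$ and $a^+=\max\{a,0\}$. Inequalities and minima between vectors are componentwise, and $\|\cdot\|$ is the maximum norm or the matrix norm it induces. We set $1/0=\infty$ and $\Lambda(L)=1+\log_2\log_2(L+2)$.

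## 2 Literature Review

### 2.1 Ramp metering

The equilibria of the metered CTM are characterized in [2]. Adaptive exponential stabilization of a freeway equilibrium is proved in [3] under parameter observability assumptions, and online estimation of the set-point is studied in [4]. Queueing analyses of ramp metering with random arrivals include [5] and [6], where the capacity of the road is not learned. The approach of [1] is carried over to signalized intersections in [7], again with a stability theorem for constant demand.

The closest work is [1]. We take from it the model and the idea of first clearing the mainline and then releasing the observed demand. Averaging the observed demand is also suggested there, without a guarantee for the time-varying case. We are not aware of earlier matching bounds on the queues for a freeway of unknown capacity.

### 2.2 Learning an unknown capacity

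Our demand class is the burstiness constraint of Cruz [8]. Switching through candidate controllers until one succeeds is classical in adaptive control [9].

Searching for a fixed threshold when overshoot is costly has doubly logarithmic cost. This was found for congestion control by Karp et al. [10], and tight bounds for posted prices were given by Kleinberg and Leighton [11]. We borrow their rule of squaring the step after a failure, and our doubly logarithmic lower bound adapts the phase argument of [11]. In those problems there is one threshold, which can be probed at will with immediate feedback. A freeway has several thresholds behind unknown dynamics. They can be probed cheaply only when the demand saturates them, and a failure does not reveal which cell broke down.

For a single queue with random channel capacity and success/failure feedback, [12] obtains upper and lower bounds polynomial in $1/\epsilon$. Our allocation among ramps is the greedy polymatroid rule [13] applied in order of queue length, in the spirit of [14].

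## 3 Problem formulation

### 3.1 Traffic flow dynamics

We use the model of [1], with $I$ mainline cells in series. Cell $i$ holds $x_i\in[0,x_i^{\rm jam}]$ vehicles. Its on-ramp holds $q_i\ge0$ vehicles, receives demand $\lambda_i(t)\ge0$, and has metering rate $u_i(t)\in[0,\bar u_i]$, where $\bar u_i>0$.

The parameter vector $\theta$ consists of the jam densities, the capacities $C_i>0$, the speeds $v_i,w_i\in(0,1]$, the capacity drop rates $\alpha_i\in(0,1]$, and the turning ratios $\beta_i\in(0,1]$. Let $x_i^{\rm crit}=C_i/v_i$. Let $d_i(x_i)=v_ix_i$ if $x_i\le x_i^{\rm crit}$, and $d_i(x_i)=\alpha_iC_i$ otherwise. With $f_0=0$, the flows and the dynamics are

$$
\begin{aligned}
f_i&=\min\{d_i(x_i),\ w_{i+1}(x_{i+1}^{\rm jam}-x_{i+1})/\beta_i\}\quad(i<I),\qquad f_I=d_I(x_I),\\
r_i&=\min\{u_i,\ q_i+\lambda_i,\ x_i^{\rm jam}-x_i-\beta_{i-1}f_{i-1}+f_i\},\\
x_i(t+1)&=x_i(t)+\beta_{i-1}f_{i-1}(t)-f_i(t)+r_i(t),\\
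q_i(t+1)&=q_i(t)+\lambda_i(t)-r_i(t).
\end{aligned}\tag{1}
$$

As in [1], traffic flows freely whenever $x\le x^{\rm crit}$. We state this as a standing assumption.

**Assumption 1.** $x_i^{\rm crit}<x_i^{\rm jam}$ for $i\in[I]$, and $\beta_iC_i\le w_{i+1}(x_{i+1}^{\rm jam}-x_{i+1}^{\rm crit})$ for $i\in[I-1]$.

Let $g_i=\beta_i\cdots\beta_{I-1}$, with $g_I=1$. Set $c_i=g_iC_i$, $\underline c=\min_ic_i$ and $\bar c=\max_ic_i$. In terms of $F_i=g_iv_ix_i$ and $F_0=0$, the *free-flow model* is

$$F_i(t+1)=(1-v_i)F_i(t)+v_i\big(F_{i-1}(t)+g_iu_i(t)\big).\tag{2}$$

Let $\mathbf A$ be its state matrix. The condition $x\le x^{\rm crit}$ becomes $F\le c$.

**Lemma 1.** There is an integer $\tau\ge I$, depending only on $\theta$, such that $\|\mathbf A^\tau\|\le1/8$ and such that closing all ramps for $\tau$ steps leads from any state to one with $g_iv_ix_i\le\underline c/2$ for all $i$. One $\tau$ serves for all $\theta$ satisfying Assumption 1 in a compact box with positive lower bounds.

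### 3.2 Time-varying demand

For $a\in\mathbb R_{\ge0}^I$, define

$$|a|=\max_i\frac{a_i}{\bar u_i},\qquad \rho(a)=\max\Big\{|a|,\ \max_i\frac1{c_i}\sum_{j\le i}g_ja_j\Big\}.$$

The *load* $\rho$ is monotone and sublinear. A constant demand $\lambda$ is *feasible* if $\rho(\lambda)\le1$. This is the capacity condition of [1] together with $\lambda\le\bar u$.

For $\epsilon\in[0,1]$, $\sigma\ge0$ and $T\le\infty$, let $\mathcal D_T(\epsilon,\sigma)$ be the set of demand sequences such that

$$\rho\Big(\sum_{k=s}^{t-1}\lambda(k)\Big)\le(1-\epsilon)(t-s)+\sigma\qquad\text{for all }0\le s<t\le T.\tag{3}$$

We call $\epsilon$ the *spare capacity* and $\sigma$ the *burstiness*. The next result shows that no stabilizable demand is excluded.

**Proposition 1.** If some input sequence keeps $|q(t)|\le B$ for all $t\le T$, then $\lambda\in\mathcal D_T(0,\sigma)$ with $\sigma=\rho(\bar u)B+\sum_ix_i^{\rm jam}/\underline c$.

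**Example 1.** The four-cell simulation in [1] has $C_i=20$, $\beta_i=0.9$, and demand $(1+0.05\sin0.2t)\lambda^\circ$ with $\lambda^\circ=(19.17,1.67,1.67,1.67)$. The peak demand exceeds the capacity. If $|\lambda^\circ|\le0.96$, then $\rho(\lambda^\circ)\le0.96$. Sums of consecutive terms $\sin 0.2t$ are at most $1/\sin0.1$, so this demand lies in $\mathcal D_\infty(0.04,0.5)$.

### 3.3 Output-feedback adaptive control

The controller knows $I$ and $\bar u$, and remembers its own inputs. We consider two sets of measurements. In the first, it observes only $q(t)$, which is the output model of [1] with no mainline sensor. In the second, it also observes the *exit count* $f_I(t-1)$. In neither case does it observe $\lambda$ or $r$.

## 4 The controllers

### 4.1 The queue-only controller

Time is divided into *epochs*, each with a start time $s$ and an integer *window* $N$. The first epoch has $s=0$ and $N=2$. Within an epoch, set $z(s)=0$ and

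$$
\begin{aligned}
u(t)&=\gamma(t)z(t),\\
z(t+1)&=z(t)+\tfrac1N\big[q(t+1)-q(t)+u(t)+e(t)-z(t)\big],
\end{aligned}\tag{4}
$$

where

$$
\gamma(t)=\begin{cases}0,&t<s+N,\\(1-N/s)^+,&s+N\le t<4s,\\1,&\text{otherwise,}\end{cases}
\qquad
e(t)=\begin{cases}\min\{q(t)-Nz(t),\ \bar u/N\},&N\le|q(0)|,\\0,&\text{otherwise.}\end{cases}
$$

The epoch ends at the first time $s'$ with $\max\{\gamma(s'),\tfrac12\}\,|z(s')|>1$. Before $u(s')$ is chosen, a new epoch starts at $s'$ with window

$$N'=\max\{2N,\ \lceil N|z(s')|/2\rceil\}.\tag{5}$$

**Remark 1.** The variable $z$ is a smoothed estimate of the demand. The factor $\gamma$ first clears the mainline, then keeps a margin for a limited time, and finally removes the margin. The term $e$ releases old backlog slowly. The controller makes no attempt to distinguish a breakdown from a burst. If either one pushes $z$ too high, it lengthens the window.

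### 4.2 Identification from the exit count

The second controller uses $\tau$ from Lemma 1 and two constants that satisfy

$$0<\eta\le\min\{\underline c/2,\ \min_j\bar u_j\},\qquad Q\ge6\tau\max_j\big(\bar u_j+I^2\bar c/g_j\big).\tag{6}$$

All three can be fixed from positive lower and upper bounds on $\theta$.

A *flush* closes all ramps for $\tau+2I$ steps. After its first $\tau$ steps, we restart the model (2) from the true state. A *calibration* of ramp $j$ is a flush, followed by one step in which only ramp $j$ is open, with $u_j=\eta$, and then by $2I$ closed steps.

**Lemma 2.** Calibrating a ramp $j$ with $q_j\ge\eta$ determines $g_j$ and the polynomial $P_j(\mathsf z)=\prod_{l=j}^I(\mathsf z-1+v_l)/v_l$. After a flush, the exit counts determine the future output $F_I$ of (2) for all inputs on calibrated ramps.

Let $\mathcal J$ be the set of calibrated ramps and $j_0=\min\mathcal J$. Let $m_j=g_j\bar u_j$ for $j\in\mathcal J$, and $m_j=0$ otherwise. Write $m(l,i]=\sum_{l<j\le i}m_j$, which is zero if $l\ge i$.

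The controller chooses a *plan* $b(t)$ with $0\le b\le m$. We write $B_l=\sum_{j\le l}b_j$ for its partial sums. Uncalibrated ramps stay closed, and the other ramps use

$$g_ju_j=(P_j/P_{j_0})\,b_j.\tag{7}$$

These filters start from rest after every flush. Filter (7) delays ramp $j$ in the same way as the road delays the traffic from ramp $j_0$. As a result, the flow in cell $l$ is an average of past values of $B_l$, up to a decaying transient.

### 4.3 The exit-count controller

Call ramp $j$ *busy* if $q_j\ge Q$. For each $i\in\mathcal J$, the controller stores a *level* $\ell_i$ and a *resolution* $\xi_i$, and sets $\delta_i=\eta\xi_i^2$. Starting from $\mathcal J=\emptyset$, it repeats the following.

- If a busy ramp is uncalibrated, calibrate it and set $\ell_i=0$, $\xi_i=1/2$ for all $i\in\mathcal J$.
- Otherwise, if $\mathcal J=\emptyset$, keep all ramps closed for one step.
- Otherwise, run a *frame* of $3\tau$ steps as described below.

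In a frame, let $n$ be the number of frames completed since the last flush, and let $\mu=2^{-n}$.

**Step 1 (allocation).** Start from $\hat b=0$ and visit the busy ramps in decreasing order of $g_jq_j$. Raise each $\hat b_j$ as far as the constraints $\hat b_j\le m_j$ and $\hat B_i\le\ell_i$, $i\in\mathcal J$, allow. Set $b^0=(1-\mu)\hat b$.

**Step 2 (selection).** Call $i\in\mathcal J$ *ready* if the following three conditions hold.

- (R1) At least $1/\xi_i$ frames have been completed since $\xi_i$ received its present value.
- (R2) $\mu\le\xi_i^2$.
- (R3) For every $h\ge0$, $B_i\ge\ell_i-2^h\delta_i$ throughout the $h$-th previous frame. For $h=0$ this refers to $B_i^0$, and for $h>n$ we take $B_i=0$.

If no index is ready, use the plan $b^0$ for the whole frame. Otherwise, *test* a ready index $i$ with the largest $\xi_i$.

**Step 3 (test).** Let $y=\ell_i+2\delta_i$. If $y>m(0,i]$, close all ramps for the frame and declare that it *fails*. Otherwise, use for $\tau$ steps the plan with partial sums

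$$B_l=\max\{B_l^0,\ y-m(l,i]\},\qquad l\in[I],\tag{8}$$

and use $(1-\xi_i^2)b^0$ for the remaining $2\tau$ steps.

**Step 4 (update).** The frame also fails if $f_I\ne F_I$ at one of its steps. A failed frame is followed by a flush. If $i$ was tested, replace $\xi_i$ by $\xi_i^2$ after a failure, and raise $\ell_i$ by $\delta_i$ otherwise.

**Remark 2.** Condition (R3) postpones a test until the traffic has already brought the constraint close to its level, so the test costs little. The last $2\tau$ steps of the frame remove the effect of the test. A breakdown can therefore be attributed to the index under test, although only the exit is observed.

## 5 Properties of the controllers

### 5.1 Stability with queue measurements only

Let $K_0=\rho(\bar u)+8\tau\bar c/\underline c$, with $\tau$ from Lemma 1. This constant is used only in the analysis.

**Theorem 1.** Let Assumption 1 hold. From every initial state, the queue-only controller has the following properties.

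(a) If $\lambda\in\mathcal D_T(\epsilon,\sigma)$ with $T<\infty$, then

$$|q(T)|\le\big(|q(0)|-T/M\big)^++23M,$$

where $S=\sigma+K_0$ and $M=4\min\{S/\epsilon,\ \max\{S,\sqrt{ST}\}\}$.

(b) If $\lambda(t)\le\lambda^*$ for all $t$, where $\rho(\lambda^*)\le1$, then $|q(t)|\le45\max\{|q(0)|,K_0\}$ for all $t$.

**Remark 3.** Part (b) contains the bounded-queue conclusion of [1, Theorem 1]. For $\epsilon>0$, part (a) gives an asymptotic bound that does not depend on the initial state. The input-to-state stability result [1, Theorem 2] has this feature only for known parameters and known constant demand. Part (a) also covers the periodic demand of Example 1.

Proposition 1 turns part (a) into a comparison with arbitrary input sequences, including those computed from $\theta$ and the entire future demand.

**Corollary 1.** Let Assumption 1 hold, and let $\lambda$ be any demand sequence.

(a) If some input keeps the queues bounded under $(1+\epsilon')\lambda$ for some $\epsilon'>0$, then the queue-only controller keeps them bounded under $\lambda$.

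(b) If some input keeps the queues bounded under $\lambda$, then the queue-only controller gives $|q(t)|=O(\sqrt t)$.

(c) If some input gives $|q(t)|=o(t)$ under $\lambda$, then so does the queue-only controller.

### 5.2 Stability with an exit detector

**Theorem 2.** Let Assumption 1 and (6) hold, with $\tau$ as in Lemma 1. There is a constant $K$, depending only on $I,\bar u,\tau,\eta,Q$ and positive lower and upper bounds on $\theta$, with the following property. From every initial state and for every $\lambda\in\mathcal D_T(\epsilon,\sigma)$ with $T<\infty$, the exit-count controller gives

$$|q(T)|\le K\big(|q(0)|+\sigma+\Lambda(\min\{T,1/\epsilon\})\big).$$

In particular, the queues grow at most like $\log\log t$ under every demand that can be stabilized at all.

### 5.3 Lower bounds

Fix $\theta$ satisfying Assumption 1, with $\alpha_I<1$ and $C_I\le\bar u_I$. Let $\nu=\alpha_IC_I$ and $0<\Delta\le(C_I-\nu)/2$. For $\phi\in[C_I-\Delta,C_I]$, let $\theta_\phi$ be obtained from $\theta$ by giving the last cell capacity $\phi$ and drop rate $\nu/\phi$. These models satisfy Assumption 1. They differ only in the point at which the last cell breaks down.

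**Theorem 3.** There are constants $k_0,K_1>0$ and $\sigma_0\ge4$, depending only on $\theta$ and $\Delta$, with the following property. Let the freeway start empty, and let $\epsilon\in[0,1]$. Consider any deterministic causal controller, which may know everything about the model except $\phi$.

(a) Suppose that the controller measures only the ramp queues and quantities in the cells and ramps $1,\dots,I-1$. For all $T\ge\sigma\ge\sigma_0$, there are $\phi$ and a demand in $\mathcal D_\infty(\epsilon,\sigma)$ for $\theta_\phi$ such that

$$\max_{t\le T}q_I(t)\ge k_0\min\{\sigma/\epsilon,\ \sqrt{\sigma T}\}.$$

(b) Even if the controller observes the whole history of states, flows and demand, there are $\phi$ and a demand in $\mathcal D_\infty(\epsilon,4)$ for $\theta_\phi$ such that

$$q_I(t)\ge k_0\log\log t-K_1\qquad\text{for all integers }t\text{ with }4\le t\le1/\epsilon.$$

For the demands in (a) and (b), the informed input $u_I\equiv\phi$ keeps $q_I$ at most $\phi\sigma$ and $4\phi$, respectively.

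**Remark 4.** For $\sigma\ge\sigma_0$, a single burst forces a queue of order $\sigma$ under any controller. Theorems 1–3 therefore give the table in Section 1. Part (b) with $\epsilon=0$ shows that the maximal throughput property of [1] cannot be extended to all stabilizable time-varying demand. Some margin is needed in Corollary 1(a).

## 6 Conclusion and Future Work

Under time-varying demand with spare capacity, bounded queues require neither a model nor a mainline sensor. The length of the queues, however, depends strongly on whether a breakdown can be observed. One exit detector reduces the worst-case dependence on spare capacity from $1/\epsilon$ to $\log\log(1/\epsilon)$.

The results concern orders of growth. The constants are conservative, and those in Theorem 2 grow rapidly with $I$. The exit-count controller relies on exact measurements, and its robustness to noise remains open. Other open cases are a last cell in which only occupancy is measured, randomized controllers, bounded on-ramps, and general networks.

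## 7 Appendix

### 7.1 Proof of Lemma 1

The matrix $\mathbf A$ is nonnegative and triangular. Its row sums are at most one and its eigenvalues are $1-v_i<1$. Hence $\|\mathbf A^k\|$ is nonincreasing and tends to zero. By compactness, the convergence is uniform on a box.

With the ramps closed, $V=\sum_i(I-i+1)x_i$ decreases by at least $\sum_if_i$ in each step. If $x\le x^{\rm crit}$, then $\sum_if_i\ge V\min_iv_i/I$. Otherwise, by Assumption 1, the most downstream cell $i$ with $x_i>x_i^{\rm crit}$ has $f_i=\alpha_iC_i$, while $V\le I\sum_jx_j^{\rm jam}$. In both cases $V$ contracts by a factor that is bounded away from one, uniformly on a box. ∎

### 7.2 Technical Results

Lemma 1 and the monotonicity of $\|\mathbf A^k\|$ give

$$\sum_{k\ge0}\|\mathbf A^k\|\le2\tau,\qquad\|\mathbf A^k\|\le\frac{2\tau}{k+1}.\tag{9}$$

Let $G_l=v_l/(\mathsf z-1+v_l)$. The state matrix of a cascade of consecutive filters $G_l$ is a diagonal block of $\mathbf A$. A constant input has the steady state in which every state equals the input. This gives two facts.

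- **(C1)** From rest, the output of a cascade is a weighted average of its past inputs, taken as zero before the start. Delays greater than $k$ have total weight at most $\|\mathbf A^k\|$. In particular, the mean delay is at most $2\tau$.
- **(C2)** Suppose that the input is at most $Y$ and the initial states are at most $Y+E$, where $E\ge0$. Then the states stay at most $Y+E$, and after $\tau$ steps they stay at most $Y+E/8$.

**Lemma 3.** Start (2) at time $s$ from $F_i(s)=g_iv_ix_i(s)\le c_i$, and suppose that $u\le q$ from then on.

(a) If $F\le c$ on $[s:t]$, then $F_i=g_iv_ix_i=g_if_i$ on $[s:t]$, and $r=u$ on $[s:t-1]$.

(b) If $t$ is the first time with $F\not\le c$, then $f_I<F_I$ at some time in $[t:t+I-1]$.

*Proof.* Let $\hat x_i=F_i/(g_iv_i)$. Since $u\le q$,

$$x_i(t+1)=\min\{x_i+\beta_{i-1}f_{i-1}-f_i+u_i,\ x_i^{\rm jam}\}.$$

By Assumption 1, if $x=\hat x\le x^{\rm crit}$ at one time, then $f_i=v_ix_i$ for all $i$, and $x=\min\{\hat x,x^{\rm jam}\}$ at the next time. Part (a) follows by induction.

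Say that there is a *front at $k$* if $f_k<v_k\hat x_k$ and $x_j=\hat x_j\le x_j^{\rm crit}$ for all $j>k$. At the time $t$ in (b), the largest $k$ with $\hat x_k>x_k^{\rm crit}$ is a front, because $f_k\le C_k$.

Suppose that there is a front at $k<I$. The cells $j>k$ have $f_j=v_j\hat x_j$. One step later, therefore, $x_{k+1}<\hat x_{k+1}$, and $x_j=\min\{\hat x_j,x_j^{\rm jam}\}$ for $j>k+1$. The largest $j>k+1$ with $\hat x_j>x_j^{\rm crit}$ is then a front. If there is no such $j$, then $k+1$ is a front, because $f_{k+1}\le v_{k+1}x_{k+1}$. The front thus reaches $I$ within $I-1$ steps. ∎

### 7.3 Proof of Proposition 1

Since $g_j\beta_{j-1}=g_{j-1}$, equation (1) gives

$$\sum_{j\le i}g_jr_j(k)=g_if_i(k)+\sum_{j\le i}g_j\big(x_j(k+1)-x_j(k)\big).$$

Sum over $k\in[s:t-1]$ and use $g_if_i\le c_i$ and $r\le\bar u$. This gives $\rho(\sum_kr(k))\le t-s+\sum_jx_j^{\rm jam}/\underline c$. The claim follows from $\sum_k\lambda(k)\le q(t)+\sum_kr(k)$ and $\rho(q(t))\le\rho(\bar u)B$. ∎

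### 7.4 Proof of Lemma 2

Consider sequences of the form $k\mapsto[\mathbf M^ka]_I$, where $\mathbf M$ is an $I\times I$ matrix and $a$ is a vector. The difference of two such sequences satisfies a monic linear recurrence of order $2I$. Hence such a sequence is determined by its first $2I$ terms.

After the first $\tau$ steps of a flush, $\|F\|\le\underline c/2$, and the calibration pulse adds at most $\eta\le\underline c/2$. By Lemma 3(a), $f_I=F_I$ for the rest of the flush or calibration. The last $2I$ counts of the flush therefore determine the whole zero-input response of $F_I$.

Subtracting this response from the $2I$ counts after the pulse determines the impulse response from ramp $j$. Its transfer function is $g_jG_j\cdots G_I=g_j/P_j$, and $P_j(1)=1$. This determines $g_j$ and $P_j$. The last claim follows by superposition. ∎

### 7.5 Proof of Theorem 1 and Corollary 1

**Queues in terms of the window.** Let $p=q-Nz$. Within an epoch, (1) and (4) give

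$$
\begin{aligned}
Nz(t+1)&=(N-1)z(t)+\lambda(t)+u(t)-r(t)+e(t),\\
p(t+1)&=p(t)-e(t)+(1-\gamma(t))z(t).
\end{aligned}\tag{10}
$$

By induction $z,p,e\ge0$, so $u\le z\le q$. The stopping rule ensures $|u|\le1$ and $|z|\le2$ within an epoch.

The sum of $1-\gamma$ over an epoch is at most $4N$. The last term in (10) therefore adds at most $8N$ to $|p|$ during the epoch. Resetting $z$ at the end adds $N|z(s')|\le2N'$. The windows at least double, so all these additions total at most $20N$, where $N$ is the current window. Consequently

$$|q(t)|\le|q(0)|+22N.\tag{11}$$

Suppose that all windows up to time $T$ are at most $M$. If $M>|q(0)|$, then (11) gives $|q(T)|\le23M$. If $M\le|q(0)|$, then $p-e\le(p-\bar u/M)^+$ at every step. Induction then gives $|q(T)|\le(|q(0)|-T/M)^++22M$. For part (a), it remains to show that the windows are at most $M$.

By (3), $|\lambda(t)|\le1+\sigma$. As $u\le z$ and $|e|\le1$, equation (10) gives $N|z(s')|\le2N+\sigma+2$. Hence

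$$N'\le2\max\{N,S\}\qquad\text{whenever }s'\le T.\tag{12}$$

**Long windows are safe.** Consider an epoch with $N\ge S$, so that $N\ge8\tau$. The ramps are closed for its first $N$ steps. Start (2) at time $s+\tau$, when $\|F\|\le\underline c/2$.

Define the *ideal loop* by running (4), without the stopping rule, with $r=u$ and with the mainline given by (2). By Lemma 3(a) and induction, the actual loop agrees with the ideal loop as long as the latter satisfies $F\le c$ and does not trigger the stopping rule.

In the ideal loop,

$$z(t)=\sum_{k=1}^{t-s}\omega_k\,\big(\lambda(t-k)+e(t-k)\big),\qquad\omega_k=\tfrac1N\big(1-\tfrac1N\big)^{k-1}.$$

The weights decrease, sum to at most one, and satisfy $\omega_1=1/N$. Summation by parts, (3), and $e\le\bar u/N$ give, for $t\le T$,

$$\rho(z(t))\le1-\epsilon+\frac{\sigma+\rho(\bar u)}N\le2.\tag{13}$$

Let $Z_i=\sum_{j\le i}g_jz_j$, so that $Z_i\le c_i\rho(z)\le2\bar c$. Suppose that $\gamma\le\bar\gamma\le1$ up to time $t$, and set $E=F-\bar\gamma Z$. From (2) and $z(k+1)\ge(1-1/N)z(k)$,

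$$E(k+1)\le\mathbf AE(k)+\bar\gamma\big(Z(k)-Z(k+1)\big)\le\mathbf AE(k)+\frac{2\bar c}N\mathbf 1 .$$

For $t\ge s+N$, (9) now gives

$$E_i(t)\le\underline c\,\|\mathbf A^{N-\tau}\|+4\tau\bar c/N\le8\tau\bar c/N.$$

Together with (13), this yields

$$\max\Big\{\max_i\frac{F_i(t)}{c_i},\ \gamma(t)|z(t)|\Big\}\le\bar\gamma(1-\epsilon)+\frac SN.\tag{14}$$

For $s+\tau\le t<s+N$ we have $F\le c$ and $\gamma=0$ directly. Also $|z|\le2$ by (13). We draw two conclusions for an epoch with $N\ge S$.

1. If $N\epsilon\ge S$, the epoch does not end by time $T$. Take $\bar\gamma=1$ in (14).
2. If $N^2\ge Ss$ and the epoch ends at $s'\le T$, then $s'\ge\max\{4s,s+N\}$. For $t<4s$, take $\bar\gamma=(1-N/s)^+$ and note that $\bar\gamma+S/N\le1$.

**Part (a).** The first conclusion and (12) show that every window up to time $T$ is at most $2S/\epsilon$. We show by induction that also $N\le4\max\{S,\sqrt{Ss}\}$. This holds for the first epoch.

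If $N<\max\{S,\sqrt{Ss}\}$, the bound for $N'$ follows from (12). Otherwise $N'\le2N$ and $s'\ge\max\{4s,N\}$. If $s\ge S$, then $N'\le8\sqrt{Ss}\le4\sqrt{Ss'}$. If $s<S$, then $N\le4S$, so $N'\le4\sqrt{SN}\le4\sqrt{Ss'}$. All windows up to time $T$ are therefore at most $M$.

**Part (b).** Here $\lambda\in\mathcal D_\infty(0,0)$, so $S=K_0$. Consider an epoch with $N>\max\{|q(0)|,K_0\}$. Then $e=0$, and in the ideal loop

$$u(t)\le z(t)\le\zeta(t)\lambda^*,\qquad\zeta(t)=1-(1-1/N)^{t-s}.$$

Let $Z_i^*=\sum_{j\le i}g_j\lambda_j^*\le c_i$ and $E=F-\zeta Z^*$. Since $\zeta$ increases, $E(t+1)\le\mathbf AE(t)$. For $k=t-s\ge N\ge4\tau$,

$$E_i(t)\le\underline c\,\|\mathbf A^{k-\tau}\|\le\underline c\,8^{2-k/\tau}\le\underline c\,4^{-k/N}\le\underline c\,(1-\zeta(t)).$$

Hence $F\le c$ and $|z|\le1$, and the epoch never ends. By (12), all windows are at most $2\max\{|q(0)|,K_0\}$. The claim follows from (11).

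**Corollary 1.** In the three cases, Proposition 1 gives, respectively, $\lambda\in\mathcal D_\infty(\epsilon'/(1+\epsilon'),\sigma)$, $\lambda\in\mathcal D_\infty(0,\sigma)$, and $\lambda\in\mathcal D_T(0,\sigma_T)$ with $\sigma_T=o(T)$. Apply part (a). ∎

### 7.6 Proof of Theorem 2

The frames between two consecutive calibrations, or after the last one, form a *stage*. There are at most $I$ stages. Constants in $O(\cdot)$ have the dependence stated in the theorem. For $i\in\mathcal J$, define

$$\kappa_i=\min\Big\{m(0,i],\ \min_{l\in[I]}\big(c_l+m(l,i]\big)\Big\}\le\bar c .\tag{15}$$

This is the quantity that $\ell_i$ estimates.

**Lemma 4.** The inputs satisfy $u\le\min\{\bar u,q\}$. At the start of every frame,

$$0\le\kappa_i-\ell_i\le2\bar c\,\xi_i,\qquad i\in\mathcal J.\tag{16}$$

A frame without a test does not fail. In a frame that does not fail, $r=u$.

*Proof.* Since $P_j/P_{j_0}=G_{j_0}\cdots G_{j-1}$, equations (2) and (7) give

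$$F_l=(G_{j_0}\cdots G_l)B_l+F_l^{\rm free},\tag{17}$$

where the first term is absent for $l<j_0$. Here $F^{\rm free}$ is the zero-input response from the start of the frame with $n=0$. At that time $\|F\|\le\underline c$, so $0\le F_l^{\rm free}\le\mu\underline c$ throughout each frame.

We argue by induction over frames. Along with (16), we maintain two properties at the start of each frame. The model agrees with the true state, and all states of the $l$-th cascade in (17) are at most $(1-\mu)c_l$. Both hold when $n=0$, and (16) holds after a calibration.

By (15) and (16), $B_l^0\le(1-\mu)c_l$ for all $l$. To see this for $l\ge j_0$, take the last $i\in\mathcal J$ with $i\le l$, and use $\hat B_l=\hat B_i\le\kappa_i\le c_l$.

*Admissibility.* When (8) is used, both sequences in it vanish or are negative at $l=0$ and have increments in $[0,m_l]$. Their maximum therefore defines a plan. By (R3) with $h=0$,

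$$0\le B_l-B_l^0\le y-B_i^0\le3\delta_i,$$

so each $b_l$ differs from $b_l^0$ by at most $3\delta_i$. Fact (C1) gives $u\le\bar u$.

Within a stage, the values $\delta_i$ of the successful earlier tests of $i$ sum to at most $\bar c$. Those of the failed tests and of the current test sum to at most $\eta$. The sum over all tests so far is thus at most $2I^2\bar c$.

Consider the last time at which ramp $j$ was found busy. From then until the end of the current frame, its total commanded release is at most

$$\eta+2\tau\bar u_j+3\tau\bar u_j+3\tau\cdot2I^2\bar c/g_j\le Q.$$

The four terms account for a calibration pulse, the content of filter (7), one frame, and the tests. Since $r\le u$, it follows that $u\le q$.

*No test.* By (C2), the cascade bounds persist, and $F\le c$ by (17). Lemma 3(a) shows that the frame does not fail and that $r=u$.

*A failed test.* Write $\xi=\xi_i$ and $\delta=\delta_i$. If $y+\mu\bar c\le\kappa_i$, then $y\le m(0,i]$ and (8) satisfies $B_l\le(1-\mu)c_l$. The previous paragraph then shows that the frame does not fail. By (R2), a failure therefore implies

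$$\kappa_i-\ell_i<2\delta+\mu\bar c\le2\bar c\,\xi^2 .$$

This is (16) for the new resolution. The flush restores the other two properties.

*A successful test.* Let the frame start at time $s$. In its first $\tau$ steps, $B_l\le c_l+2\delta\le(1+\xi^2)c_l$. In the remaining steps, $B_l\le Y:=(1-\xi^2)(1-\mu)c_l$. Since $\mu\le\xi^2\le1/4$, we have $(1+\xi^2)c_l-Y\le3\xi^2c_l$. By (C2), from time $s+2\tau$ to time $s+3\tau$ the cascade states are at most

$$Y+\tfrac38\xi^2c_l\le(1-\mu)c_l .$$

Thus $F\le c$ on this interval, and the cascade bounds hold for the next frame. An earlier violation of $F\le c$ would have made the frame fail, by Lemma 3(b) and $\tau\ge I$. So $F\le c$ throughout, and Lemma 3(a) applies.

It remains to justify raising $\ell_i$. Every plan satisfies $B_l\ge B_i-m(l,i]$, and $B_i=y$ during the first $\tau$ steps. In the average (17) at time $s+\tau$, the $h$-th previous frame has weight at most $8^{-h}$ by (C1). In that frame, $y-B_i\le(2+2^h)\delta$ by (R3). Since $\sum_{h\ge1}8^{-h}(2+2^h)<1$,

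$$c_l\ge F_l(s+\tau)\ge y-\delta-m(l,i],\qquad l\ge j_0 .$$

For $l<j_0$ we have $m(l,i]=m(0,i]\ge y$. Hence $\ell_i+\delta\le\kappa_i$, and (16) persists. ∎

For a nonempty set $\mathcal S\subseteq\mathcal J$, let $m_{>i}(\mathcal S)=\sum_{j\in\mathcal S,\,j>i}m_j$. With $\kappa_0=\ell_0=0$, define

$$\kappa(\mathcal S)=\min_{i\in\mathcal J\cup\{0\}}\{\kappa_i+m_{>i}(\mathcal S)\},\qquad\ell(\mathcal S)=\min_{i\in\mathcal J\cup\{0\}}\{\ell_i+m_{>i}(\mathcal S)\}.$$

By (15) and the definition of $\rho$,

$$\sum_{j\in\mathcal S}g_ja_j\le\kappa(\mathcal S)\rho(a)\quad\text{for all }a\ge0,\qquad\kappa(\mathcal S)\ge\min\{\underline c,\ \min_jg_j\bar u_j\}.\tag{18}$$

Say that $\mathcal S$ *leads* in a frame if its ramps are busy and are visited before all others in Step 1.

**Lemma 5.** Suppose that $\mathcal S$ leads in $L$ consecutive frames of a stage. Let $s$ be the start of the first of them, and let $t$ be the start of the frame that follows the last, in the same stage. Then

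$$\sum_{k=s}^{t-1}\sum_{j\in\mathcal S}g_jr_j(k)\ge\kappa(\mathcal S)(t-s)-O(\Lambda(L)).$$

*Proof.* Number the frames $k=1,\dots,L$. Let $\mu_k$ and $\ell^k(\mathcal S)$ be the values in frame $k$. Let $\chi_k$ be the resolution of the index tested in frame $k$, or zero if there is no test.

By (R1), a resolution keeps the value $2^{-2^h}$ for at least $2^{2^h}$ frames. Each $\xi_i$ therefore takes $O(\Lambda(L))$ values in these frames, and there are $O(\Lambda(L))$ flushes. By (16), index $i$ is tested at most $1+2\bar c/(\eta\xi_i)$ times at a given value of $\xi_i$. Thus

$$\sum_{k=1}^L\big(\sqrt{\mu_k}+\chi_k\big)=O(\Lambda(L)).\tag{19}$$

In each frame, Step 1 gives $\sum_{j\in\mathcal S}\hat b_j=\ell(\mathcal S)$. The inequality $\le$ follows from the constraints. For the converse, stop after $\mathcal S$ has been visited. Take the largest $i\in\mathcal J$ with $\hat B_i=\ell_i$, or $i=0$ if there is none. Every $j\in\mathcal S$ with $j>i$ has $\hat b_j=m_j$, so the sum equals $\ell_i+m_{>i}(\mathcal S)$. In particular,

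$$\hat B_i\ge\ell(\mathcal S)-m_{>i}(\mathcal S)\qquad\text{for all }i\in\mathcal J.\tag{20}$$

In frame $k$, let $i$ attain the minimum in $\ell^k(\mathcal S)$. The gap $\kappa(\mathcal S)-\ell^k(\mathcal S)$ is zero if $i=0$. Otherwise it is at most $2\bar c\,\xi_i$ by (16), and we bound $\xi_i$ in five cases.

- If $i$ is ready, then $\xi_i\le\chi_k$.
- The frames in which (R1) fails contribute at most one to $\sum\xi_i$ for each index and each value of its resolution.
- If (R2) fails, then $\xi_i<\sqrt{\mu_k}$.
- If (R3) fails at a lag $h>n$ or $h\ge k$, then $2^h\delta_i<\ell_i\le\bar c$. So $\xi_i=O(\sqrt{\mu_k}+2^{-k/2})$.
- Suppose that (R3) fails at another lag $h$. In frame $k-h$, the quantity in (R3) is at least $(1-\mu_{k-h})(1-\chi_{k-h}^2)\hat B_i$. By (20) and the choice of $i$,

$$2^h\delta_i<\ell^k(\mathcal S)-\ell^{k-h}(\mathcal S)+\bar c\,(\mu_{k-h}+\chi_{k-h}^2).$$

In the last case, the difference of levels is at most $\eta\sum_{k'=k-h}^{k-1}\chi_{k'}^2$. Hence

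$$\xi_i=O\Big(\sum_{k'=1}^k2^{-(k-k')/2}\big(\sqrt{\mu_{k'}}+\chi_{k'}\big)\Big).$$

Summing over $k$ and using (19) gives $\sum_k(\kappa(\mathcal S)-\ell^k(\mathcal S))=O(\Lambda(L))$.

In a frame that does not fail, $r=u$, and the plan assigns at least $\ell^k(\mathcal S)-O(\mu_k+\chi_k^2)$ per step to $\mathcal S$. Each failed frame and its flush lose $O(1)$. By (C1), the amount left in the filters at a flush or at time $t$ is also $O(1)$. Adding these losses and using (19) proves the lemma. ∎

We now bound the queues. Let $W_j=g_jq_j$, $W_{\mathcal S}=\sum_{j\in\mathcal S}W_j$ and $H=\sigma+\Lambda(\min\{T,1/\epsilon\})$. In the setting of Lemma 5 with $t\le T$, we have $L\le t-s\le T$. Then (3) and (18) give

$$W_{\mathcal S}(t)-W_{\mathcal S}(s)\le\kappa(\mathcal S)(\sigma-\epsilon L)+O(\Lambda(L))\le O(H).\tag{21}$$

For $L>1/\epsilon$, the last step uses $\Lambda(L)\le\Lambda(1/\epsilon)+\log_2(1+\log_2(\epsilon L))$.

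Fix a stage, and consider its frame starts up to time $T$. Choose $\Gamma\ge Q$ that bounds the following three quantities:

- each $W_j$ at the first frame start;
- the increase of each $W_{\mathcal S}$ between consecutive frame starts;
- the right side of (21).

We may take $\Gamma=O(H+\max_jW_j)$, with $W$ evaluated at the first frame start.

Let $V_k=4\Gamma\sum_{h=1}^k(I+1-h)$. We claim that $W_{\mathcal S}\le V_{\#\mathcal S}$ for all $\mathcal S\subseteq\mathcal J$ at all these frame starts. Suppose that the claim first fails at time $t$, for a set $\mathcal S$ of size $k$. Let $s$ be the last earlier frame start with $W_{\mathcal S}\le V_k-2\Gamma$. It exists because $k\Gamma\le V_k-2\Gamma$.

At every frame start strictly between $s$ and $t$, apply the claim to $\mathcal S\setminus\{j\}$ and to $\mathcal S\cup\{j'\}$. This gives

$$W_j>4\Gamma(I-k)+2\Gamma>W_{j'}\qquad\text{for }j\in\mathcal S,\ j'\in\mathcal J\setminus\mathcal S .$$

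So $\mathcal S$ leads in all these frames. By (21), $W_{\mathcal S}(t)\le V_k-2\Gamma+\Gamma+\Gamma=V_k$, a contradiction.

Thus $W_j\le4I\Gamma$ at frame starts for $j\in\mathcal J$, while the other ramps have $q_j<Q$. Every time lies within $O(1)$ steps after a frame start, after time zero, or after a time at which no ramp is busy. In $O(1)$ steps the queues grow by $O(1+\sigma)$. Induction over the at most $I$ stages gives $|q(T)|=O(|q(0)|+H)$. ∎

### 7.7 Proof of Theorem 3

We put demand only on ramp $I$, so the other cells and ramps stay empty. We drop the index $I$ from the variables and write $X=x_I^{\rm jam}$. Since $\phi\le\bar u_I$, the load of a volume $a$ is $a/\phi$. Call $\phi-f(t)\ge0$ the *loss* at time $t$. If $vx(t)>\phi$, the loss is $\phi-\nu\ge\Delta$. Note also that $\phi\ge\Delta$.

The informed input $u\equiv\phi$ keeps $vx\le\phi$ and gives $q(t+1)=(q(t)+\lambda(t)-\phi)^+$. Under (3), this implies $q\le\phi\sigma$, which is the last claim of the theorem.

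**Part (a).** Let $\sigma_0=4+2X/\Delta$ and $h=\lfloor\sigma/2\rfloor$. Fix an integer $D>2(X+\Delta)/\Delta$, and set

$$p=\Big\lfloor\min\Big\{\frac{\Delta}{4DC_I\epsilon},\ \sqrt{\frac T{Dh}}\Big\}\Big\rfloor .$$

If $p=0$, then $\min\{\sigma/\epsilon,\sqrt{\sigma T}\}=O(\sigma)$. The single burst $\lambda(0)=\phi\sigma$ gives $q(1)\ge\phi\sigma-X\ge\Delta\sigma/2$, which suffices.

Now let $p\ge1$, $n=Dp$ and $T'=nhp\le T$. Present the controller with the measurements $q(t)=\Delta t/(4n)$ for $t\le T'$. It responds with a sequence $u$ that does not depend on $\phi$.

For each $\phi$, run the cell with $r=\min\{u,X-x+f\}$. Define $\lambda(t)=r(t)+\Delta/(4n)$ for $t<T'$, and $\lambda(t)=0$ afterwards. Under this demand, (1) produces exactly the prescribed measurements. It remains to find $\phi$ for which the demand satisfies (3).

Divide $[0:T'-1]$ into intervals of $n$ steps. On an interval starting at $s$, let $y(s)=0$ and $y(t+1)=(1-v)y(t)+vu(t)$. Let $\bar y$ be the maximum of $y$ on the interval. It does not depend on $\phi$.

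If $vx>\phi$ somewhere in the interval, the total loss in the interval is at least $\Delta$. Otherwise, $f(t)=y(t)+(1-v)^{t-s}vx(s)$ throughout the interval. In that case $\bar y\le\phi$, and the total loss is at least $n(\phi-\bar y)-X$. The loss in the interval is therefore at least $\Delta$ unless

$$\phi\in[\bar y,\ \bar y+(X+\Delta)/n].\tag{22}$$

Group the intervals into $p$ blocks of $h$ consecutive intervals. By Markov's inequality, the set of $\phi$ satisfying (22) for more than half of the intervals in a given block has measure at most $2(X+\Delta)/n$. The union of these sets over all blocks has measure less than $\Delta$. Hence there is a $\phi\in[C_I-\Delta,C_I]$ for which every block has loss at least $h\Delta/2$.

For $0\le s<t\le T'$, the range $[s:t-1]$ contains at least $(t-s)/(nh)-2$ complete blocks. Since $\sum r\le\sum f+X$ on this range,

$$\sum_{k=s}^{t-1}\lambda(k)\le\Big(\phi-\frac\Delta{4n}\Big)(t-s)+h\Delta+X\le\phi\big((1-\epsilon)(t-s)+\sigma\big).$$

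The second inequality uses $\epsilon\le\Delta/(4nC_I)$ and $h+X/\Delta\le\sigma$. Thus $\lambda\in\mathcal D_\infty(\epsilon,\sigma)$. Finally, $q(T')=\Delta hp/4$, which is at least a constant times $\min\{\sigma/\epsilon,\sqrt{\sigma T}\}$.

**Part (b).** Let $N_0=2$, $N_{k+1}=2N_k^2$ and $\Delta_k=2\Delta/N_k$. Then $2N_k=4^{2^k}$ and $\Delta_{k+1}=\Delta_k/(2N_k)$. We construct the closed-loop trajectory in phases, together with nested intervals $[a_k,a_k+\Delta_k]$, where $a_0=C_I-\Delta$.

Phase $k$ lasts at most $N_k$ steps and starts with $a=a_k$. At each of its steps $t$, choose $\lambda(t)$ so that the cumulative demand $A(t+1)=\sum_{t'\le t}\lambda(t')$ equals $(1-\epsilon)a_k(t+1)$. This demand is nonnegative because the $a_k$ will be nondecreasing. Choose the outflow as follows.

- If $vx(t)\le a+\Delta_{k+1}$, set $f(t)=vx(t)$ and replace $a$ by $\max\{a,vx(t)\}$.
- Otherwise, set $f(t)=\nu$ and $a_{k+1}=a$, and end the phase.

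If the second case does not occur within $N_k$ steps, set $a_{k+1}=a_k+\Delta_k-\Delta_{k+1}$.

Throughout the phase, $a\le a_k+\Delta_k/2$, and $\Delta_{k+1}\le\Delta_k/4$. The intervals are therefore nested. Let $\phi$ be their common point. In the first case above, $vx(t)\le a_{k+1}\le\phi$. In the second case, $vx(t)>a_{k+1}+\Delta_{k+1}\ge\phi$. So the constructed trajectory is the closed-loop trajectory of $\theta_\phi$.

Phase $k$ ends by time $\sum_{j\le k}N_j\le2N_k$. Since $0\le\phi-a_k\le\Delta_k$,

$$0\le(1-\epsilon)\phi t-A(t)\le4\Delta\le4\phi\qquad\text{for all }t.$$

Hence $\lambda\in\mathcal D_\infty(\epsilon,4)$.

A phase that ends through the second case has loss at least $\Delta$. In any other phase, $f\le a_k+\Delta_k/2$ and $\phi\ge a_k+3\Delta_k/4$. Its loss is then at least $N_k\Delta_k/4=\Delta/2$.

By time $t\ge4$, at least $\log_2\log_4t$ phases are complete. For $4\le t\le1/\epsilon$, conservation of vehicles gives

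$$q(t)\ge A(t)-\sum_{t'<t}f(t')-X\ge\frac\Delta2\log_2\log_4t-C_I-4\Delta-X .\qquad∎$$
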